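# Global Convergence of the Alternating Proximal Linearized Algorithm with Arbitrary Extrapolation for Structured Sparse Deep Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Alternating Proximal Linearized (APL) algorithm solves $\ell_{2,1}$- and graph-regularized deep nonnegative matrix factorization by block proximal steps, Nesterov momentum and a descent test. Its convergence theorem asserts that the iterates approach a critical point. We show that the descent test alone forces convergence. When every factor carries a positive $\ell_{2,1}$ weight, the extrapolation points may be chosen arbitrarily, and the iterates still have finite length and converge to a critical point. This holds for all data, depths, widths and initial points, with a length bound that is uniform over all extrapolation rules. It includes exact block coordinate descent with nonunique block minimizers. When the last factor has no $\ell_{2,1}$ penalty, the same result holds below an explicit objective level, which cannot be raised in general. Without such a condition the original assertion is false: for every nonzero data matrix, APL is unbounded from an open set of initial points whenever the graph term is nonzero. For the bounded runs, we prove convergence of the feature matrices, the reconstruction and the centered representation.**

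***Index Terms*—Deep nonnegative matrix factorization, group sparsity, extrapolation, block coordinate descent, Łojasiewicz inequality**

## I. Introduction

Deep nonnegative matrix factorization (DNMF) extracts hierarchical features by writing a data matrix as a product of several nonnegative factors. Yang [1] combined it with row sparsity and a graph penalty in the $\ell_{2,1}$-SSGDNMF model, and proposed the APL algorithm to solve it. Theorems 3 and 4 of [1] assert that the APL iterates $z^k$ converge to a critical point. They state no length bound or rate.

Convergence proofs for block proximal methods usually bound the squared displacement $\|z^{k+1}-z^k\|^2$ by the decrease of a merit function [2]. With extrapolation, this bound is obtained by restricting the momentum [3]–[5] or by testing the displacement itself [6].

However, APL does neither. Its momentum tends to one, and its test measures the distance from $z^{k+1}$ to the extrapolation point. The block subproblems of a deep factorization need not be strongly convex, so this test can accept a long step that produces no decrease. In addition, [1] leaves the last factor without an $\ell_{2,1}$ penalty, and the objective is then not coercive.

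We address these difficulties through the structure of the $\ell_{2,1}$-norm. Its curvature controls the direction of each row of a factor. A rescaling symmetry then determines the length of that row from the preceding factor, one iteration later. As a result, every displacement is paid for by present and future decrease of the objective, however the extrapolation point was produced.

### A. Contributions

(1) We prove finite length, convergence and rates for APL with **arbitrary extrapolation points** (Theorem 3). If all $\ell_{2,1}$ weights are positive, no assumption on boundedness, rank or uniqueness is needed. If the last weight is zero, an explicit condition on the initial objective value suffices.

(2) When the last weight is zero, we prove that every bounded APL run converges in all variables, except possibly the means of the last factor over the components of the graph (Theorem 4). We obtain convergence of these means only under additional conditions.

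(3) We determine when the unconditional assertion of [1] is true. For nonzero data and positive weights on the other factors, it holds if and only if the last weight is positive (Theorem 5 and Corollary 2).

Sections II and III give notation and earlier results. Section IV treats the model, Section V states the convergence theorems, and Section VI gives examples. Section VII concludes. All proofs are in the Supplementary Material after the references.

## II. Notations

Let $N\ge2$ and $X\in\mathbb R_+^{m_1\times R}$. The variable is $z=(A_1,\dots,A_N)$, where $A_i\in\mathbb R^{m_i\times m_{i+1}}$ and $m_{N+1}=R$. The matrix $L$ is the Laplacian of an undirected graph on the $R$ samples with nonnegative weights.

Table I: Notation

| Notation | Definition |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$ | Frobenius (or Euclidean) norm, spectral norm |
| $\Vert A\Vert_{2,1}$ | sum of the Euclidean norms of the rows of $A$ |
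| $\Pi$ | orthogonal projector onto $\ker L$ |
| $\nu$ | smallest positive eigenvalue of $L$, if $L\ne0$ |
| $B(z)$ | $A_1\cdots A_{N-1}$ |
| $s(z)$ | minimum of $\Vert B(z)u\Vert$ over unit vectors $u$ |
| $\tau$ | distance from $X(I-\Pi)$ to the matrices of rank less than $m_N$ |
| $\chi(z)$ | $\operatorname{dist}(0,\partial J(z))$, where $J$ is defined in Eq. (2) |

The projector $\Pi$ averages over connected components, so its entries are nonnegative. A point $z$ is critical if $\chi(z)=0$.

## III. Preliminaries

PALM [2] converges for bounded sequences under the Kurdyka–Łojasiewicz property. The inertial methods of [3], [4] impose bounds on the extrapolation parameters. Two results are closest to ours.

- Yang and Min [5, Theorem 4.3.1] use a safeguard. They assume a coercive objective and momentum at most some $\beta_{\max}<1$.
- Yang [6] allows Nesterov momentum for coercive objectives. That method tests the displacement, which rejects the long steps that APL can accept.

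Both cover more general objectives than ours, but neither allows arbitrary extrapolation points.

Exact block coordinate descent can cycle with three blocks [8]. The whole-sequence theorem of [9] requires strong convexity of the blocks that are minimized exactly. Guo and Zhang [10] name the related requirement of strict quasi-convexity as the obstacle to proving convergence of their sparse DNMF scheme. Scale degeneracy of graph-regularized factorizations without norm penalties is studied in [7], [11], and [7] controls it by adding a potential to the updates.

Our proof borrows several ideas. Identities derived from rescaling symmetry are standard [12], [13]. Decrease over several steps is used in [14], and averages of past objective values are used in [15], whereas we average future values. The passage to a uniform length bound follows Kurdyka [16] and Josz [17], and the rate calculation follows [18]. The new ingredient is the layer-by-layer displacement estimate in Lemma 1.

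We use two published results.

**Proposition 1** ([19, Theorem 10.16]). *Let $h$ be convex with $(1/\sigma)$-Lipschitz gradient, and let $F$ be proper, closed and convex. Put $\phi=h+F$ and $A^+=\operatorname{prox}_{\sigma F}(Y-\sigma\nabla h(Y))$. Then, for all $A$,*
$$2\sigma\big(\phi(A)-\phi(A^+)\big)\ge\|A^+-A\|^2-\|Y-A\|^2 .$$

**Proposition 2** ([20, Theorem 3.1]). *Let $f$ be semialgebraic and continuous on its closed domain. For each $\bar z\in\operatorname{dom}f$ there are $\theta\in[1/2,1)$ and $c>0$ such that*
$$|f(z)-f(\bar z)|^\theta\le c\operatorname{dist}(0,\partial f(z))\tag{1}$$
*for all $z\in\operatorname{dom}f$ near $\bar z$.*

The cited theorem treats critical points. At other points, Eq. (1) follows because the graph of $\partial f$ is closed. We call $\theta$ an exponent at $\bar z$. Every larger number below one is also an exponent.

## IV. The $\ell_{2,1}$-SSGDNMF Model

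The model minimizes
$$J(z)=H(z)+\sum_{i=1}^NF_i(A_i),\tag{2}$$
where
$$H(z)=\tfrac12\|X-A_1\cdots A_N\|^2+\tfrac\alpha2\operatorname{Tr}(A_NLA_N^T),\qquad F_i(A)=\lambda_i\|A\|_{2,1}+\mathbb I_{A\ge0}(A).$$
Here $\mathbb I$ is the indicator function, and the trace is written for samples stored as columns. **Throughout, $\lambda_1,\dots,\lambda_{N-1}>0$, $\lambda_N\ge0$ and $\alpha\ge0$.** The model in [1] is formulated with general weights and then used with $\lambda_N=0$.

Proposition 2 applies to $J$, and $\partial J(z)=\nabla H(z)+\prod_i\partial F_i(A_i)$. Since $J$ is convex in each block, a point is critical exactly when each block is optimal given the others.

For $\bar J,\mu>0$, define
$$K(\bar J,\mu)=\{z:\ J(z)\le\bar J,\ \lambda_N+s(z)\ge\mu\}.$$

**Theorem 1.** *The set $K(\bar J,\mu)$ is compact. It equals $\{J\le\bar J\}$ for some $\mu>0$ in each of the following cases:*

*(a) $\lambda_N>0$;*

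*(b) $\lambda_N=0$, $\alpha>0$ and $\bar J<\tau^2/2$.*

## V. The APL Algorithm with Arbitrary Extrapolation

### A. Optimization scheme

At iteration $k$, let
$$h_i^k(A)=H(A_1^{k+1},\dots,A_{i-1}^{k+1},A,A_{i+1}^k,\dots,A_N^k).$$
Put $B_i^k=\prod_{j<i}A_j^{k+1}$ and $C_i^k=\prod_{j>i}A_j^k$, with empty products equal to the identity. Set $\alpha_N=\alpha$, and $\alpha_i=0$ for $i<N$. The function $h_i^k$ is a convex quadratic. Its Hessian $Q_i^k$ satisfies
$$\langle D,Q_i^kD\rangle=\|B_i^kDC_i^k\|^2+\alpha_i\operatorname{Tr}(DLD^T),$$
where terms containing $L$ are absent for $i<N$. Its operator norm is therefore at most
$$\ell_i^k=\|(B_i^k)^TB_i^k\|\,\|C_i^k(C_i^k)^T\|+\alpha_i\|L\|_2 .$$
If this number is zero, we replace it by $1$. The last term is missing from [1, Theorem 1], but it is needed for a valid Lipschitz constant.

**Algorithm 1: APL with arbitrary extrapolation**

Input: $z^1=z^0\in\operatorname{dom}J$, $\gamma\ge1$, $\rho>0$. For $k=1,2,\dots$:

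1. Choose any point $Y^k=(Y_1^k,\dots,Y_N^k)$.
2. For $i=1,\dots,N$, set $\sigma_i^k=1/(\gamma\ell_i^k)$ and
$$A_i^{k+1}=\operatorname{prox}_{\sigma_i^kF_i}\big(Y_i^k-\sigma_i^k\nabla h_i^k(Y_i^k)\big).$$
3. If $J(z^{k+1})>J(z^k)-\rho\|z^{k+1}-Y^k\|^2$, set $Y^k=z^k$ and repeat step 2 once.

The points $Y^k$ need not be feasible, bounded or related to earlier iterates. By APL we mean the choice made in [1]:
$$Y^k=z^k+\beta_k(z^k-z^{k-1}),\quad\beta_k=\frac{t_k-1}{t_{k+1}},\quad t_1=1,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2.\tag{3}$$
Since $t_{k+1}-t_k\to1/2$, these coefficients satisfy $k(1-\beta_k^2)\to6$.

### B. Convergence analysis

*1) Monotonic convergence:* The decrease of $J$ in one step does not control that step (Example 1). We use instead an average of future values,
$$\mathcal E_k=\sum_{l\ge0}2^{-l-1}J(z^{k+l}).$$

**Theorem 2.** *(i) In every run of Algorithm 1, $J(z^k)$ is nonincreasing and has a limit $J^*$.*

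*(ii) There is a constant $c$, depending only on the model and on $\gamma,\rho,\bar J,\mu$, such that every run contained in $K(\bar J,\mu)$ satisfies*
$$\|z^{k+1}-z^k\|^2+\chi(z^{k+1})^2\le c\,(\mathcal E_k-\mathcal E_{k+1})\qquad(k\ge1).$$

*2) Global convergence:* The following is our main result.

**Theorem 3.** *Let $\bar J>0$, and assume (a) or (b) of Theorem 1. There are $c>0$ and $\theta\in[1/2,1)$, depending only on the model and on $\gamma,\rho,\bar J$, such that the following hold for every initial point with $J(z^1)\le\bar J$ and every choice of the points $Y^k$.*

*(i) For all $n\ge1$,*
$$\sum_{k\ge n}\big(\|z^{k+1}-z^k\|+\chi(z^{k+1})\big)\le c\,\big(J(z^n)-J^*\big)^{1-\theta}.\tag{4}$$
*In particular, $z^k$ converges to a critical point $z^*$.*

*(ii) Let $\vartheta$ be an exponent of $J$ at $z^*$. If $\vartheta=1/2$, then $J(z^k)$ and $z^k$ converge R-linearly. If $\vartheta>1/2$, then*
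$$J(z^k)-J^*=O\big(k^{-1/(2\vartheta-1)}\big),\qquad\|z^k-z^*\|=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big).$$

*Without (a) or (b), the same conclusions hold for all runs contained in $K(\bar J,\mu)$, with $c$ and $\theta$ depending also on $\mu$.*

**Corollary 1.** *Theorem 3 applies to APL, to any real momentum coefficients in place of those in Eq. (3), and to exact cyclic block coordinate descent with any selection of block minimizers.*

*3) The case $\lambda_N=0$:* We now drop condition (b). Only the extrapolation of the last block has to be restricted.

**Theorem 4.** *Let $\lambda_N=0$ and $\alpha L\ne0$. Consider a bounded run of Algorithm 1 in which*
$$\|Y_N^k-A_N^k\|\le\beta_k\|A_N^k-A_N^{k-1}\|,\qquad\beta_k\in[0,1],\qquad b:=\liminf_kk(1-\beta_k^2)>1.$$
*This includes every bounded run of APL.*

*(i) The sequences $A_1^k,\dots,A_{N-1}^k$ have finite length. Both $A_N^k(I-\Pi)$ and $A_1^k\cdots A_N^k$ converge. Moreover, $z^{k+1}-z^k\to0$, and every cluster point is critical.*

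*(ii) The whole sequence has finite length under any one of these conditions:*

- *$\lim_kB(z^k)$ has full column rank;*
- *$\sup_k\beta_k<1$;*
- *$b>2$, and $J$ has an exponent below $3/4$ at every cluster point.*

For a connected graph, part (i) says that the columns of $A_N^k$ converge up to a common translation. The K-means objective used for clustering in [1] is invariant under such translations.

The boundedness assumption in Theorem 4 cannot be removed.

**Theorem 5.** *Let $\lambda_N=0$, $\alpha L\ne0$ and $X\ne0$. There is a nonempty relatively open set $\mathcal U\subset\operatorname{dom}J$ such that every APL run starting in $\mathcal U$ is unbounded and has no critical cluster point.*

**Corollary 2.** *Let $X\ne0$. APL converges to a critical point from every initial point if and only if $\lambda_N>0$.*

**Remark 1.** The convergence assertion in the main text of [1] therefore needs an additional hypothesis. Any weight $\lambda_N>0$, however small, repairs it. Subgradients of $\|A_N\|_{2,1}$ have norm at most $\sqrt{m_N}$, so the resulting limit has stationarity residual at most $\lambda_N\sqrt{m_N}$ for the model with last weight zero.

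### C. Computational complexity analysis

Apart from the choice of $Y^k$, an iteration needs at most two sweeps and one test, as in APL. Under the hypotheses of Theorem 3, Eq. (4) gives
$$\min_{1\le k\le n}\chi(z^{k+1})\le c\,\bar J^{\,1-\theta}/n .$$
Thus $O(1/\epsilon)$ iterations produce a point with $\chi\le\epsilon$, uniformly over the sublevel set and over all extrapolation rules. The constant depends on the instance and is not explicit.

## VI. Examples

We report no numerical experiments. The following exact examples show the role of the hypotheses.

### A. Example 1: One-step sufficient decrease fails

Take $N=2$, $X=3$, $L=0$, $\lambda_1=\sqrt2$ and $\lambda_2=1$. Start from $A_1=(1,1)$ and $A_2=(1,1)^T$, and choose $Y_1=A_1$ and $Y_2=(2,0)^T$. In both block problems the residual is $1$, so $Y_1$ and $Y_2$ are exact block minimizers. The step is accepted, has length $\sqrt2$, and leaves $J=9/2$ unchanged. Hence $\mathcal E_k$ cannot be replaced by $J(z^k)$ in Theorem 2.

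### B. Example 2: Theorem 3 fails for the $\ell_1$-norm

Replace the penalties by entrywise $\ell_1$-norms with weights $1$. Take $N=2$, $X=(2,2)^T$, $L=0$ and $A_2=(1,1)^T$. For either $2\times2$ permutation matrix $A_1$, every entry of $\nabla H$ equals $-1$. Both points are thus critical, and their objective values agree. If $Y^k$ alternates between them, so does $z^k$. Hence coercivity, semialgebraicity and block convexity alone do not imply Theorem 3.

### C. Example 3: The level in condition (b)

Suppose that $X=A_1\cdots A_N$ with nonnegative factors, and that $X(I-\Pi)$ has rank $m_N$. Then $\tau>0$, and (b) covers a neighborhood of this factorization when the regularization weights are small.

Now let $m_N=1$, let the graph be connected, and assume the hypotheses of Theorem 5. The number $J_\infty$ in its proof equals $\frac12\|X(I-\Pi)\|^2=\tau^2/2$. The set $\mathcal U$ meets $\{J<\bar J\}$ for every $\bar J>J_\infty$. The level $\tau^2/2$ therefore cannot be raised for these instances.

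## VII. Conclusion

For $\ell_{2,1}$-regularized DNMF, the descent test of APL gives finite length and convergence under arbitrary extrapolation. This holds unconditionally when the last factor is penalized, and below an explicit objective level otherwise. With no $\ell_{2,1}$ penalty on the last factor, APL can be unbounded. We leave open whether the component means $A_N^k\Pi$ converge in every bounded APL run outside the cases of Theorem 4(ii).

## Supplementary Material

### A. Proof of Theorem 1

The set is closed. On it, $\|A_i\|\le\|A_i\|_{2,1}\le\bar J/\lambda_i$ whenever $\lambda_i>0$. If $\lambda_N=0$, then
$$\mu\|A_N\|\le\|B(z)A_N\|\le\|X\|+\sqrt{2\bar J}.$$
This proves compactness. In case (a), take $\mu=\lambda_N$.

In case (b), $\tau>0$ implies $L\ne0$. Let $J(z)\le\bar J$, and put $B=B(z)$ and $\tilde A=A_N(I-\Pi)$. Then $\alpha\nu\|\tilde A\|^2\le2\bar J$. For a unit vector $u$, the matrix $B(I-uu^T)\tilde A$ has rank less than $m_N$. Therefore
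$$\tau\le\|(X-BA_N)(I-\Pi)\|+\|Bu\|\,\|\tilde A\|\le\sqrt{2\bar J}+\|Bu\|\sqrt{2\bar J/(\alpha\nu)}.$$
We may take $\mu=(\tau-\sqrt{2\bar J})\sqrt{\alpha\nu/(2\bar J)}$. ∎

### B. Proof of Theorem 2(i) and basic estimates

From now on, $Y^k$ is the point actually used after step 3. Define
$$z^{k,i}=(A_1^{k+1},\dots,A_i^{k+1},A_{i+1}^k,\dots,A_N^k),\qquad D_i^k=A_i^{k+1}-A_i^k,$$
$$\Delta_i^k=J(z^{k,i-1})-J(z^{k,i}),\qquad\delta_k=\sum_i\Delta_i^k=J(z^k)-J(z^{k+1}).$$
An individual $\Delta_i^k$ may be negative.

If the trial step is accepted, then $\delta_k\ge\rho\|z^{k+1}-Y^k\|^2$. Otherwise $Y^k=z^k$, and Proposition 1 gives $\Delta_i^k\ge\|A_i^{k+1}-Y_i^k\|^2/(2\sigma_i^k)$ for each $i$. Thus $\delta_k\ge0$. Since $J\ge0$, this proves Theorem 2(i). ∎

In the rest of Sections B–E, the run satisfies $\|z^k\|\le M$ for some $M$. In Sections B and C, the letter $c$ and the symbol $O(\cdot)$ involve constants depending only on the model and on $\gamma,\rho,M$, and on $\mu$ where it occurs. In particular, $\sigma_i^k\ge\underline\sigma>0$.

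Optimality in the proximal step gives
$$S_i^k:=(Y_i^k-A_i^{k+1})/\sigma_i^k-\nabla h_i^k(Y_i^k)\in\partial F_i(A_i^{k+1}).$$
Define the block residual
$$E_i^k:=\nabla h_i^k(A_i^{k+1})+S_i^k=\big((\sigma_i^k)^{-1}I-Q_i^k\big)(Y_i^k-A_i^{k+1}).$$
Since $0\preceq Q_i^k\preceq(\sigma_i^k)^{-1}I$, we have $\sigma_i^k\|E_i^k\|\le\|A_i^{k+1}-Y_i^k\|$. With $r_k^2=\sum_i\|E_i^k\|^2$, the two cases above give $\delta_k\ge\min\{\rho\underline\sigma^2,\underline\sigma/2\}\,r_k^2$. Hence
$$r_k^2\le c\,\delta_k.\tag{5}$$

Positive homogeneity of $F_i$ gives $\langle S_i^k,A_i^{k+1}\rangle=F_i(A_i^{k+1})$. Put
$$q_i^k=\langle D_i^k,Q_i^kD_i^k\rangle\ge0,\qquad g_i^k=F_i(A_i^k)-\langle S_i^k,A_i^k\rangle\ge0 .$$
Expanding $h_i^k$ at $A_i^{k+1}$ yields $\Delta_i^k=\frac12q_i^k+g_i^k-\langle E_i^k,D_i^k\rangle$. Define $\eta_i^k\ge0$ by
$$(\eta_i^k)^2:=\|E_i^k\|^2+\tfrac12q_i^k+g_i^k=\|E_i^k\|^2+\Delta_i^k+\langle E_i^k,D_i^k\rangle.\tag{6}$$
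The last expression is bounded. Consequently, each of
$$\|E_i^k\|,\quad\sqrt{q_i^k},\quad\|Q_i^kD_i^k\|,\quad\sqrt{g_i^k},\quad g_i^k$$
is $O(\eta_i^k)$.

**Lemma 1.** *For every $i$ with $\lambda_i>0$ and every $k\ge1$,*
$$\|D_i^k\|\le c\sum_{l=0}^{i-1}\sum_{p=1}^i\eta_p^{k+l}.$$

*Proof.* Fix a row index $j$. Let $a$, $a'$ and $\xi$ be the $j$-th rows of $A_i^k$, $A_i^{k+1}$ and $S_i^k$.

*Step 1: row directions.* The subgradient condition says that $\langle\xi,w\rangle\le\lambda_i\|w\|$ for all $w\ge0$, with equality at $w=a'$. Taking for $w$ the positive part $\xi_+$ shows that $u=\xi_+/\lambda_i$ has norm at most one. Moreover,
$$\lambda_i\|a'\|=\langle\xi,a'\rangle\le\lambda_i\langle u,a'\rangle\le\lambda_i\|a'\|.$$
Equality holds throughout. Therefore
$$a'=\|a'\|u,\qquad\xi_ta'_t=\lambda_i(a'_t)^2/\|a'\|\quad\text{for every coordinate }t,\tag{7}$$
where $0/0=0$.

Let $g=\lambda_i\|a\|-\langle\xi,a\rangle$. Then $0\le g\le g_i^k$, and $g\ge\lambda_i(\|a\|-\langle u,a\rangle)$ because $a\ge0$. It follows that
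$$\big\|a-\|a\|u\big\|^2\le2\|a\|\big(\|a\|-\langle u,a\rangle\big)\le2\|a\|g/\lambda_i .$$
Together with Eq. (7), this gives
$$\|a'-a\|\le\big|\|a'\|-\|a\|\big|+c\,\eta_i^k.\tag{8}$$
It remains to control the change in the row norm.

*Step 2: row norms in the first factor.* For $i=1$,
$$\lambda_1(\|a'\|-\|a\|)=\langle\xi,a'-a\rangle-g,\qquad S_1^k=E_1^k+(X-A_1^{k+1}C_1^k)(C_1^k)^T.$$
Hence
$$|\langle\xi,a'-a\rangle|\le c\|E_1^k\|+c\|D_1^kC_1^k\|.$$
Since $q_1^k=\|D_1^kC_1^k\|^2$, the row norm changes by $O(\eta_1^k)$. Eq. (8) now gives $\|D_1^k\|\le c\,\eta_1^k$.

*Step 3: row norms in later factors.* Let $i\ge2$, and define
$$\Phi_j(A)=\sum_tA_{tj}^2/\|A_{t,:}\|,$$
where zero rows contribute zero. The map $w\mapsto w_j^2/\|w\|$ is continuous, and its gradient has norm at most $3$ away from the origin. Thus $\Phi_j$ is globally Lipschitz.

The fitting term $H_0=\frac12\|X-A_1\cdots A_N\|^2$ is unchanged when column $j$ of $A_{i-1}$ is multiplied by $t>0$ and row $j$ of $A_i$ is divided by $t$. Differentiating at $t=1$ gives
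$$\big\langle(\nabla_{i-1}H_0)_{:,j},(A_{i-1})_{:,j}\big\rangle=\big\langle(\nabla_iH_0)_{j,:},(A_i)_{j,:}\big\rangle .$$
We evaluate this identity at $z^{k,i-1}$, where
$$\nabla_{i-1}H_0=E_{i-1}^k-S_{i-1}^k,\qquad\nabla_iH_0=E_i^k-S_i^k-Q_i^kD_i^k-\alpha_iA_i^kL.$$
On the left, apply Eq. (7) to the rows of block $i-1$. On the right, use $\langle\xi,a\rangle=\lambda_i\|a\|-g$. We obtain
$$\lambda_i\|a\|+\alpha_i\,aLa^T=\lambda_{i-1}\Phi_j(A_{i-1}^{k+1})+O(\eta_{i-1}^k+\eta_i^k).\tag{9}$$

At iteration $k+1$, the same formula has $a'$ on the left and $A_{i-1}^{k+2}$ on the right. By the Cauchy–Schwarz inequality, the graph terms in the two formulas differ by
$$\alpha_i(a'-a)L(a'+a)^T=O\big(\sqrt{q_i^k}\big).$$
Subtract the two formulas, use the Lipschitz property of $\Phi_j$, and apply Eq. (8). Summing over rows gives
$$\|D_i^k\|\le c\big(\|D_{i-1}^{k+1}\|+\eta_{i-1}^k+\eta_i^k+\eta_{i-1}^{k+1}+\eta_i^{k+1}\big).$$
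The lemma follows by induction on $i$. ∎

### C. Proof of Theorem 2(ii)

Theorem 1 supplies a common bound $M$ for all runs in $K(\bar J,\mu)$. Put $d_k=\|z^{k+1}-z^k\|$ and $\eta_k^2=\sum_i(\eta_i^k)^2$.

If $\lambda_N>0$, Lemma 1 covers all blocks. If $\lambda_N=0$, the last block satisfies
$$q_N^k\ge\|B(z^{k+1})D_N^k\|^2\ge\mu^2\|D_N^k\|^2.$$
In both cases, using also Eqs. (5) and (6),
$$d_k\le c\sum_{l=0}^{N-1}\eta_{k+l},\qquad\eta_k^2\le c\,\delta_k+r_kd_k.\tag{10}$$

For a bounded sequence $x$, let $[x]_k=\big(\sum_{l\ge0}2^{-l-1}x_{k+l}^2\big)^{1/2}$. Then $[x]_{k+l}\le2^{l/2}[x]_k$. The first inequality in Eq. (10) and Minkowski's inequality give $[d]_k\le c[\eta]_k$.

Define $\omega_k\ge0$ by
$$\omega_k^2=\mathcal E_k-\mathcal E_{k+1}=\sum_{l\ge0}2^{-l-1}\delta_{k+l}.$$
Eq. (5) gives $[r]_k\le c\,\omega_k$. The second inequality in Eq. (10) and the Cauchy–Schwarz inequality then yield
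$$[d]_k^2\le c[\eta]_k^2\le c\,\omega_k^2+c\,\omega_k[d]_k .$$
Since $[d]_k$ is finite, $[d]_k\le c\,\omega_k$. In particular, $d_k+r_k\le c\,\omega_k$.

Finally, $(\nabla_iH(z^{k+1})+S_i^k)_{i=1}^N\in\partial J(z^{k+1})$. Its $i$-th block differs from $E_i^k$ by $\nabla_iH(z^{k+1})-\nabla_iH(z^{k,i})=O(d_k)$. Hence $\chi(z^{k+1})\le r_k+c\,d_k\le c\,\omega_k$. ∎

### D. Proofs of Theorem 3 and Corollary 1

By Theorems 1 and 2(i), it suffices to treat runs in $K=K(\bar J,\mu)$. Cover $K$ by finitely many neighborhoods from Proposition 2. Let $V$ be the set of values of $J$ at their centers, and let $\theta$ be the largest of their exponents. Then
$$\operatorname{dist}(J(z),V)^\theta\le c\,\chi(z)\qquad(z\in K).$$
Here $V$, $\theta$ and $c$ do not depend on the run.

Since $\mathcal E_k=\frac12J(z^k)+\frac12\mathcal E_{k+1}$, the interval $[\mathcal E_{k+1},J(z^k)]$ has length $2\omega_k^2$. It contains both $\mathcal E_k$ and $J(z^{k+1})$. For $t\in[\mathcal E_{k+1},\mathcal E_k]$, it follows that
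$$\operatorname{dist}(t,V)^\theta\le c\,\chi(z^{k+1})+(2\omega_k^2)^\theta\le c\,\omega_k.\tag{11}$$
The last step uses Theorem 2(ii), $2\theta\ge1$ and $\omega_k^2\le\bar J$. This range of $t$ has length $\omega_k^2$, so
$$\omega_k\le c\int_{\mathcal E_{k+1}}^{\mathcal E_k}\operatorname{dist}(t,V)^{-\theta}\,dt .$$
Now $\mathcal E_k\downarrow J^*$ and $\mathcal E_n\le J(z^n)$. Therefore
$$\sum_{k\ge n}\omega_k\le c\sum_{v\in V}\int_{J^*}^{J(z^n)}|t-v|^{-\theta}\,dt\le\frac{2c|V|}{1-\theta}\big(J(z^n)-J^*\big)^{1-\theta}.$$
Theorem 2(ii) gives Eq. (4). Thus $z^k$ converges and $\chi(z^k)\to0$. The limit is critical because the graph of $\partial J$ is closed.

For (ii), the iterates eventually lie in a neighborhood of $z^*$ on which Eq. (1) holds with exponent $\vartheta$. For large indices, the argument above therefore applies with $V=\{J^*\}$ and $\theta=\vartheta$. Put $e_k=\mathcal E_k-J^*$. Taking $t=\mathcal E_k$ in Eq. (11) gives
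$$e_k^{2\vartheta}\le c\,(e_k-e_{k+1}).$$
If $\vartheta=1/2$, then $e_k$ decays geometrically. If $\vartheta>1/2$ and $e_{k+1}>0$, convexity gives
$$e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge(2\vartheta-1)e_k^{-2\vartheta}(e_k-e_{k+1})\ge(2\vartheta-1)/c.$$
Hence $e_k=O(k^{-1/(2\vartheta-1)})$, which is also true if $e_k$ eventually vanishes. The stated rates follow from $J(z^k)-J^*\le2e_k$ and from Eq. (4) with exponent $\vartheta$. ∎

In Corollary 1, only exact block coordinate descent needs an argument. Let $Y^k$ be the result of one exact sweep from $z^k$. A block minimizer is a fixed point of its proximal gradient map, so induction over the blocks gives $z^{k+1}=Y^k$. The step is accepted because $J(Y^k)\le J(z^k)$. ∎

### E. Proof of Theorem 4

Constants may now depend on the run. Put $G_k=J(z^k)-J^*$ and $v_k=\|D_N^k\|$, with $v_0=0$. Also put
$$\hat d_k^2=\sum_{i<N}\|D_i^k\|^2,\qquad\hat\eta_k^2=\sum_{i<N}(\eta_i^k)^2 .$$
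Lemma 1 gives
$$\hat d_k\le c\sum_{l=0}^{N-1}\hat\eta_{k+l}.\tag{12}$$

*Step 1: an energy estimate.* Proposition 1 for the last block gives
$$v_k^2-\beta_k^2v_{k-1}^2\le2\sigma_N^k\Delta_N^k.$$
This also holds after a rejected trial step. Summing Eq. (6) over $i<N$ gives
$$\Delta_N^k\le\delta_k+r_k^2+r_k\hat d_k-\hat\eta_k^2.$$
We have $\underline\sigma\le\sigma_N^k\le1/(\alpha\|L\|_2)$. Combining these bounds with Eqs. (5) and (12) and Young's inequality, we get
$$v_k^2-\beta_k^2v_{k-1}^2+2\underline\sigma\hat\eta_k^2\le c\,\delta_k+\frac{\underline\sigma}N\sum_{l=0}^{N-1}\hat\eta_{k+l}^2 .$$
Summation over $n\le k\le n'$ yields
$$\sum_{k=n}^{n'}\big((1-\beta_k^2)v_{k-1}^2+\underline\sigma\hat\eta_k^2\big)\le v_{n-1}^2+c\,G_n+\underline\sigma\sum_{k=n'+1}^{n'+N-1}\hat\eta_k^2 .$$
The last sum is bounded, so the series on the left converges. The last sum therefore tends to zero as $n'\to\infty$. For some constant $c_1$, we conclude that
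$$T_n:=\sum_{k\ge n}\big((1-\beta_k^2)v_{k-1}^2+\underline\sigma\hat\eta_k^2+\delta_k\big)\le v_{n-1}^2+c_1G_n .$$
Since $T_n-T_{n+1}\ge(1-\beta_n^2)v_{n-1}^2$, this implies
$$T_{n+1}\le\beta_n^2T_n+c_1(1-\beta_n^2)G_n.\tag{13}$$

*Step 2: a subgradient bound that avoids $v_k$.* Put $\hat z^k=z^{k,N-1}$ and $\zeta_k=r_{k-1}+r_k+\hat\eta_k+\hat d_k$ for $k\ge2$. Eqs. (5) and (12) give $\sum_{k>m}\zeta_k^2\le c\,T_m$. In particular, $\zeta_k\to0$.

At $\hat z^k$, use the subgradients $S_i^k$ for $i<N$ and $S_N^{k-1}$ for the last block. The point $\hat z^k$ lies within $\hat d_k$ of each $z^{k,i}$ with $0\le i<N$, and $z^{k,0}=z^{k-1,N}$. Hence $\chi(\hat z^k)\le c\,\zeta_k$. Since also $\hat z^k-z^k\to0$, every cluster point of $z^k$ is critical. Eq. (6) further gives
$$|J(z^k)-J(\hat z^k)|\le\hat\eta_k^2+r_k\hat d_k\le\zeta_k^2.$$

The cluster set is compact, and $J=J^*$ on it. Cover it by finitely many neighborhoods from Proposition 2, and let $\theta\in[1/2,1)$ be the largest exponent. For large $k$,
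$$G_k^\theta\le|J(\hat z^k)-J^*|^\theta+\zeta_k^{2\theta}\le c\,\zeta_k.$$
As $G_k$ is nonincreasing, summing the squares over $\lfloor n/2\rfloor<k\le n$ gives
$$n\,G_n^{2\theta}\le c\,T_{\lfloor n/2\rfloor}\qquad\text{for large }n.\tag{14}$$

*Step 3: decay of $T_n$.* Choose $p$ with $1<p<b$ and $p(2\theta-1)<1$. Let $M_n=\max\{1,\max_{k\le n}k^pT_k\}$. Since $1/(2\theta)\le1$, Eq. (14) gives
$$c_1G_n\le c\,M_n\,n^{-(p+1)/(2\theta)}=\varepsilon_nM_nn^{-p},\qquad\varepsilon_n\to0.$$
By Eq. (13), for large $n$,
$$(n+1)^pT_{n+1}\le(1+1/n)^p\big(1-(1-\varepsilon_n)(1-\beta_n^2)\big)M_n\le M_n ,$$
where the last inequality uses $p<b$. Thus $M_n$ is eventually constant, and $T_n=O(n^{-p})$.

*Step 4: proof of (i).* By the Cauchy–Schwarz inequality,
$$\sum_{k=n}^{2n-1}\hat\eta_k\le c\sqrt{nT_n}=O(n^{(1-p)/2}).$$
Summing over dyadic $n$ and using Eq. (12) gives $\sum_k\hat d_k<\infty$. For large $n$ we have $1-\beta_n^2\ge1/n$, so $v_{n-1}^2\le nT_n\to0$.

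Let $B^*=\lim_kB(z^k)$. By criticality, every cluster point of $A_N^k$ minimizes
$$\tfrac12\|X-B^*A\|^2+\tfrac\alpha2\|AL^{1/2}\|^2$$
over $A\ge0$. This expression is strictly convex in the pair $(B^*A,AL^{1/2})$, so the pair is the same for all minimizers. By boundedness, $B(z^k)A_N^k$ and $A_N^kL^{1/2}$ converge. Hence $A_N^k(I-\Pi)$ converges as well.

*Step 5: proof of (ii).* If $B^*$ has full column rank, a tail of the run lies in some $K(\bar J,\mu)$. This tail is itself a run of Algorithm 1, so Theorem 3 applies.

If $\sup_k\beta_k<1$, then $\sum_{k=n}^{2n-1}v_{k-1}\le c\sqrt{nT_n}$, which is summable over dyadic $n$.

Under the third condition, we may choose $\theta<3/4$ and $p>2$. Then $\sum_{k=n}^{2n-1}v_{k-1}\le c\,n\sqrt{T_n}=O(n^{1-p/2})$, which is again summable over dyadic $n$. ∎

### F. Proofs of Theorem 5 and Corollary 2

We begin with two facts that hold whenever $\lambda_N=0$ and $X\ne0$. Put $J_0=\frac12\|X\|^2$ and
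$$J_\infty=\inf\big\{\tfrac12\|X-A_1\cdots A_N\|^2:\ A_i\ge0\text{ for all }i,\ A_NL=0\big\}.$$

First, $X\mathbf 1\mathbf 1^T/R$ is a nonzero orthogonal projection of $X$. It is an admissible product, obtained by using one index in each hidden layer. Thus $J_\infty<J_0$. For any admissible factors, divide $A_1,\dots,A_{N-1}$ by $t$ and multiply $A_N$ by $t^{N-1}$. The product is unchanged, the graph term stays zero, and the penalties vanish as $t\to\infty$. Hence there are points with $J$ arbitrarily close to $J_\infty$ and $\|A_1\|$ arbitrarily small.

Second, let $z$ be critical and put $P=A_1\cdots A_N$. The derivatives of $J$ along the separate scalings of $A_1$ and of $A_N$ vanish. Therefore
$$\lambda_1\|A_1\|_{2,1}=\langle X-P,P\rangle=\alpha\operatorname{Tr}(A_NLA_N^T).\tag{15}$$

*Step 1: a lower bound for $J$.* Assume $\alpha L\ne0$ and $J(z)\le J_0$. The first $N-1$ factors are then uniformly bounded, so $B=B(z)$ satisfies $\|B\|\le c\|A_1\|$. Write $\bar A=A_N\Pi\ge0$ and $\tilde A=A_N(I-\Pi)$. Since $\langle B\bar A,B\tilde A\rangle=0$,
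$$\tfrac12\|X-BA_N\|^2\ge\tfrac12\|X-B\bar A\|^2-\|X\|\,\|B\|\,\|\tilde A\|.$$
Now use $\operatorname{Tr}(A_NLA_N^T)\ge\nu\|\tilde A\|^2$ and Young's inequality. For a constant $\kappa>0$ independent of $z$,
$$H(z)\ge\tfrac12\|X-B\bar A\|^2+\tfrac\alpha4\operatorname{Tr}(A_NLA_N^T)-\kappa\|A_1\|^2.\tag{16}$$
In particular, $J(z)\ge J_\infty+\lambda_1\|A_1\|-\kappa\|A_1\|^2$.

Choose $\varepsilon>0$ with $10\kappa\varepsilon\le\lambda_1$ and $J_\varepsilon:=J_\infty+\lambda_1\varepsilon/2<J_0$. The lower bound shows that
$$J(z)<J_\varepsilon\ \text{ and }\ \|A_1\|\le5\varepsilon\quad\Longrightarrow\quad\|A_1\|<\varepsilon.\tag{17}$$
Define
$$\mathcal U=\{z:\ J(z)<J_\varepsilon,\ \|A_1\|<\varepsilon\}.$$
This set is relatively open in $\operatorname{dom}J$, and it is nonempty by the first fact.

*Step 2: APL stays in $\mathcal U$.* Suppose that $z^{k-1},z^k\in\mathcal U$. Then $\|Y_1^k\|\le3\varepsilon$, whether or not the trial step is accepted.

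Let $A^\circ$ minimize the coercive convex function $h_1^k+F_1$. On the segment from $A_1^k$ to $A^\circ$, with the other blocks fixed, $J$ stays below $J_\varepsilon$. By Eq. (17), the norm never equals $\varepsilon$ on this segment. Hence $\|A^\circ\|<\varepsilon$.

Proposition 1 with $A=A^\circ$ gives $\|A_1^{k+1}-A^\circ\|\le\|Y_1^k-A^\circ\|$, so $\|A_1^{k+1}\|\le5\varepsilon$. Monotonicity of $J$ and Eq. (17) now give $z^{k+1}\in\mathcal U$. Since $z^0=z^1\in\mathcal U$, the whole run lies in $\mathcal U$.

*Step 3: the closure of $\mathcal U$ contains no critical point.* Suppose that $z$ is such a point. Since $J(z)<J_0$, we have $A_1\ne0$. Optimality of $A_N$, compared with the feasible matrix $\bar A$, gives $H(z)\le\frac12\|X-B\bar A\|^2$. Eqs. (15) and (16) then imply
$$\lambda_1\|A_1\|\le\alpha\operatorname{Tr}(A_NLA_N^T)\le4\kappa\|A_1\|^2\le4\kappa\varepsilon\|A_1\|<\lambda_1\|A_1\|,$$
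a contradiction.

Thus no cluster point of the run is critical. A bounded run would have a critical cluster point by Theorem 4, so the run is unbounded. This proves Theorem 5. ∎

For Corollary 2, sufficiency is Theorem 3. If $\lambda_N=0$ and $\alpha L\ne0$, Theorem 5 applies. If $\lambda_N=0$ and $\alpha L=0$, Eq. (15) shows that every critical point has $A_1=0$, and hence $J\ge J_0$. By the first fact, there are initial points with $J<J_0$. Since $J$ is nonincreasing along the run, APL cannot converge to a critical point from them. ∎
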